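# Matchings Leave No Choice: An Elementary Proof for Matrix Completion under Matching Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching market reveals its rewards one matching at a time, so the observed entries of the reward matrix are dependent. Tang, Chen and Xu (2026) proved that rank-constrained nuclear norm regularization nevertheless learns a bounded $N\times K$ reward matrix of rank $r$ from $n$ matchings, with Frobenius error $\widetilde{\mathcal O}(rK/\sqrt n)$. Their proof combines a concentration inequality for empirical processes, a peeling argument, a truncation of the noise and two matrix concentration inequalities. We give a one-page proof of the same theorem that uses none of these. A deterministic inequality bounds the error by the operator norms of two sums of weighted matchings. A single moment computation controls both norms, because a walk along a prescribed sequence of matchings never has a choice of edge. The proof covers unknown and heterogeneous sampling distributions, arbitrarily dependent noise within a matching, and every sample size, and it gives explicit constants.

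## 1. Introduction

Labor platforms, hospitals and school districts pair participants from two sides of a market, and they learn the value of a pairing only by trying it. Following Tang et al. (2026), we call the two sides *workers* and *jobs*. With $N$ worker types and $K\ge N$ job types, the expected rewards form a matrix $\Theta^*\in\mathbb R^{N\times K}$. Each of $n$ past matchings reveals $N$ noisy entries. When $n\ll K$, most entries are never seen and must be inferred from structure, here the assumption that $\Theta^*$ has small rank $r$.

**Matching Interference.** Two entries revealed by the same matching cannot share a row or a column. The data therefore consist of $n$ independent matchings, rather than the $nN$ independent entries that the standard theory requires. The main theorem of Tang et al. (2026, Theorem 1) shows that nuclear norm regularization with a rank constraint still has Frobenius error $\widetilde{\mathcal O}(rK/\sqrt n)$. Up to logarithms, this is within a factor $\sqrt r$ of their minimax lower bound.

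Their proof adapts the restricted strong convexity (RSC) analysis developed for independent entries, and it treats the sampling and the noise by separate arguments (see Table 1). We know of no other proof of the theorem. This raises our research question: *does the guarantee have a short proof from first principles?*

| Step | Tang et al. (2026) | This paper |
|---|---|---|
| Uniformity over error matrices | Symmetrized empirical process, Massart's inequality and peeling | One deterministic inequality (Lemma 1) |
| Sampling fluctuation | Tail bound for matrix Rademacher series | A count of walks (Lemma 2) |
| Noise | Truncation, bias correction and matrix Bernstein inequality | Lemma 2 again |
| Sample size used in the proof | $\sqrt n\ge\max\{\alpha,\log(NKn^2)\}$ | Any $n\ge1$ |
| Failure probability | $4e^{-\alpha}$ | $2e^{-\alpha}$ |

*Table 1. The two proofs of the Frobenius norm guarantee.*

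**Contributions.** We answer the question through two simplifications.

First, we remove the empirical process. Tang et al. observe that the sampled squared error is linear in the entry-wise square of the error matrix, and that this square has low rank. They use the observation to bound an expected supremum, which must then be concentrated and peeled. We apply it directly to the realized sample. The resulting inequality holds for all error matrices at all scales at once, and dividing it by the Frobenius error gives the bound.

Second, we treat the sampling and the noise together. Both enter through a centered sum of independent weighted matchings, with unit weights in one case and the noises as weights in the other. Each entry of a product of weighted matchings is either zero or a single product of weights. The trace moments therefore follow from the scalar Hölder inequality, which needs neither bounded nor independent weights.

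### 1.1. Related Literature

Our argument draws on work in matrix completion and in random matrices.

*Matrix Completion.* The RSC analysis for independent entries is developed by Negahban and Wainwright (2012) and Klopp (2014). The closest work to ours is Tang et al. (2026). The model, the estimator, the theorem and the use of the rank of the entry-wise square are theirs. Duan et al. (2025) obtain entry-wise rates and inference from matching data. They study a different estimator and assume incoherence, uniformly drawn matchings and i.i.d. noise.

*Deterministic Sampling Patterns.* Comparing sampled and total squared errors through the spectrum of the sampling graph is an established idea (Heiman et al. 2014, Brito et al. 2022). Wang et al. (2021, Lemma 1) bound this discrepancy by a product of an operator norm, a max norm and a nuclear norm. Together with the standard bound on the max norm of a low-rank matrix, their lemma also yields our inequality (A.3), which we prove directly. Foucart et al. (2021) obtain a two-term bound resembling our Lemma 1 for a debiased projection estimator. Our point is that this viewpoint loses nothing in the rate of Tang et al. and replaces their entire RSC argument.

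*Trace Moments.* Alon and Roichman (1994) count closed walks to prove that random Cayley graphs expand. Introducing random signs and counting pairings is the classical route to matrix Khintchine inequalities (Tomczak-Jaegermann 1974, Buchholz 2001). Lemma 2 specializes that method to weighted matchings, where no noncommutative inequality is needed.

**Outline.** Section 2 describes the model. Section 3 states the theorem and compares it with the original bound, and Section 4 concludes. The whole proof of the theorem is in Appendix A. Appendices B and C concern a supplementary bound for very small failure probabilities.

## 2. Problem Formulation

This section recalls the setting of Tang et al. (2026). Section 2.1 describes the market, and Section 2.2 describes the data.

**Notation.** Let $[k]=\{1,\dots,k\}$. A matrix $A$ has entries $A^{(i,j)}$. Its Frobenius, operator and nuclear norms are $\|A\|_F$, $\|A\|_{\rm op}$ and $\|A\|_*$, and $\|A\|_\infty=\max_{i,j}|A^{(i,j)}|$. We write $\langle A,B\rangle$ for the trace inner product and $A\circ B$ for the entry-wise product. The singular value decomposition gives

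$$
|\langle A,B\rangle|\le\|A\|_{\rm op}\|B\|_*,\qquad \|B\|_*\le\sqrt{\operatorname{rank}(B)}\,\|B\|_F. \tag{2.1}
$$

### 2.1. Rewards and Matchings

**Reward Matrix.** Let $N\le K$. The unknown matrix $\Theta^*\in\mathbb R^{N\times K}$ has rank at most $r$ and satisfies $\|\Theta^*\|_\infty\le1$.

**Matching.** A matching is a matrix $X\in\{0,1\}^{N\times K}$ with exactly one 1 in each row and at most one 1 in each column. Let $X^i$ be the matrix that agrees with $X$ in row $i$ and is zero elsewhere. It marks the matched pair of worker type $i$, and $X=\sum_iX^i$.

### 2.2. Sampling and Observations

**Sampling.** We observe matchings $X_1,\dots,X_n$. Their distributions are unknown and may vary with $t$. For some $p_{\min}>0$, they satisfy

$$
\mathbb P\big[X_t^{(i,j)}=1\big]\ge\frac1{p_{\min}K}\qquad\text{for all } t,i,j. \tag{2.2}
$$

**Observation Model.** The observed rewards are

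$$
Y_t^{(i)}=\langle X_t^i,\Theta^*\rangle+\varepsilon_t^{(i)},\qquad t\in[n],\ i\in[N].
$$

The pairs $(X_t,\varepsilon_t)$ are independent across $t$. Given $X_t$, each $\varepsilon_t^{(i)}$ is centered and $\sigma$-subgaussian:

$$
\mathbb E\big[\exp(s\varepsilon_t^{(i)})\mid X_t\big]\le \exp(\sigma^2s^2/2)\qquad\text{for all }s\in\mathbb R. \tag{2.3}
$$

This includes subgaussian noise that is independent of the matchings, as in Tang et al. The $N$ noises within one matching may depend on each other arbitrarily.

## 3. Matrix Completion from Matching Data

Section 3.1 defines the estimator, and Section 3.2 states its guarantee. Section 3.3 compares the explicit bounds given by the two proofs.

### 3.1. The Regularized Estimator

Let $\widehat\Theta$ be any solution of

$$
\min_{\|\Theta\|_\infty\le1,\ \operatorname{rank}(\Theta)\le r}\ \left\{\frac1n\sum_{t=1}^n\sum_{i=1}^N\big(Y_t^{(i)}-\langle X_t^i,\Theta\rangle\big)^2+\lambda\|\Theta\|_*\right\}. \tag{3.1}
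$$

A solution exists because the feasible set is compact.

### 3.2. Frobenius Norm Guarantee

**Theorem 1.** *Let $n\ge1$, $\alpha>0$ and $\ell=\alpha+\log(N+K)$. Take $\lambda=c_\lambda\sigma\ell/\sqrt n$ for any constant $c_\lambda\ge0$. With probability at least $1-2e^{-\alpha}$,*

$$
\|\widehat\Theta-\Theta^*\|_F\le p_{\min}K\sqrt{\frac2n}\,\Big[(c_\lambda+32)\,\sigma\ell\sqrt r+16\,r\sqrt\ell\,\Big]. \tag{3.2}
$$

*In particular, $\|\widehat\Theta-\Theta^*\|_F=\widetilde{\mathcal O}(rK/\sqrt n)$.*

Appendix A contains the proof. As in Tang et al. (2026), $\widetilde{\mathcal O}$ suppresses $\sigma$, $p_{\min}$, $c_\lambda$ and logarithmic factors, including $\ell$. Theorem 1 thus contains their Theorem 1, for the same estimator and the same $\lambda$.

The reason for the rate is visible in the count matrix $W=\sum_tX_t$. For an error matrix $\Delta$, the sampled squared error is $\langle W,\Delta\circ\Delta\rangle$. Replacing $W$ by its mean gives at least $n\|\Delta\|_F^2/(p_{\min}K)$. Since $\Delta\circ\Delta$ has rank at most $4r^2$, the replacement costs at most $4r\|W-\mathbb EW\|_{\rm op}\|\Delta\|_F$, which is $\widetilde{\mathcal O}(r\sqrt n)\,\|\Delta\|_F$. The quadratic term exceeds this linear cost once $\|\Delta\|_F$ is larger than about $rK/\sqrt n$.

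### 3.3. Dependence on the Confidence Level

The proof in Tang et al. (2026, Appendix A.2) splits into two cases. Together they bound the error by a constant multiple of

$$
p_{\min}K\sigma\ell\sqrt{\frac rn}\;+\;p_{\min}Kr\sqrt{\frac{\log[(N+K)n]}n}\;+\;\sqrt{\frac{p_{\min}NK\alpha}n}. \tag{3.3}
$$

Our bound (3.2) is at most a constant multiple of (3.3) whenever $\alpha=\mathcal O(\log[(N+K)n])$, that is, for polynomially small failure probabilities. For larger $\alpha$, the two differ only in factors suppressed by $\widetilde{\mathcal O}$. The next result shows that these factors can be matched too.

**Proposition 1.** *In the setting of Theorem 1, with probability at least $1-2e^{-\alpha}$,*

$$
\|\widehat\Theta-\Theta^*\|_F\le 2(c_\lambda+32)\,p_{\min}K\sigma\ell\sqrt{\frac{2r}n}+80\,p_{\min}Kr\sqrt{\frac{\log(N+K)}n}+16\sqrt{\frac{p_{\min}NK\alpha}n}.
$$

The proof, in Appendix B, adds one scalar concentration inequality and still needs no peeling or truncation. Theorem 1 does not rely on it.

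## 4. Conclusion

The Frobenius norm guarantee under matching interference follows from two facts. The entry-wise square of a low-rank matrix has low rank, and a walk along given matchings is determined by its starting point. The first reduces the problem to two operator norms, and the second bounds both of them. Our proof leaves open whether the factor $\sqrt r$ between the upper bound and the minimax lower bound can be removed for this estimator.

## Appendix A. Proof of Theorem 1

### A.1. Major Steps of the Proof

Write $\Delta=\widehat\Theta-\Theta^*$. Define the count matrix, its fluctuation and the noise matrix by

$$
W=\sum_{t=1}^nX_t,\qquad D=W-\mathbb EW,\qquad C=\sum_{t=1}^n\sum_{i=1}^N\varepsilon_t^{(i)}X_t^i .
$$

The first step is deterministic.

**Lemma 1.** *For every $\lambda\ge0$ and every realization of the data,*

$$
\|\Delta\|_F\le\frac{p_{\min}K}{n}\Big[\sqrt{2r}\,\big(n\lambda+2\|C\|_{\rm op}\big)+4r\|D\|_{\rm op}\Big].
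$$

The second step applies to both $C$ and $D$.

**Lemma 2.** *Let $B_t=\sum_iw_t^{(i)}X_t^i$, where the pairs $(X_t,w_t)$ are independent across $t$. Suppose that $\mathbb E\big[|w_t^{(i)}|^{2q}\mid X_t\big]\le b^{2q}$ for an integer $q\ge1$, a constant $b\ge0$ and all $t,i$. Then $Z=\sum_t(B_t-\mathbb EB_t)$ satisfies*

$$
\mathbb E\|Z\|_{\rm op}^{2q}\le N(4b^2qn)^q .
$$

### A.2. Proof of Theorem 1

Take $q=\lceil\ell\rceil$. Since $\ell>1/2$, we have $q\le2\ell$. In the setting of Lemma 2, Markov's inequality gives

$$
\mathbb P\big[\|Z\|_{\rm op}>4b\sqrt{qn}\,\big]\le N4^{-q}\le e^{-\alpha}.
$$

With weights $w_t^{(i)}=1$, we have $Z=D$ and may take $b=1$.

With weights $w_t^{(i)}=\varepsilon_t^{(i)}$, we have $Z=C$ and may take $b=2\sigma\sqrt q$. Indeed, (2.3) gives $\mathbb P[|\varepsilon_t^{(i)}|>u\mid X_t]\le2e^{-u^2/(2\sigma^2)}$. Integrating this tail bounds the conditional moment of order $2q$ by $2(2\sigma^2)^q\,q!\le(4\sigma^2q)^q$.

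Hence, with probability at least $1-2e^{-\alpha}$,

$$
\|D\|_{\rm op}\le4\sqrt{2\ell n}\qquad\text{and}\qquad\|C\|_{\rm op}\le16\,\sigma\ell\sqrt n. \tag{A.1}
$$

Substituting (A.1) and the value of $\lambda$ into Lemma 1 gives (3.2). ∎

### A.3. Proof of Lemma 1

Both $\widehat\Theta$ and $\Theta^*$ are feasible in (3.1), so $\operatorname{rank}(\Delta)\le2r$ and $\|\Delta\|_\infty\le2$. The objective at $\widehat\Theta$ is at most its value at $\Theta^*$. Expanding the squares and using (2.1), we obtain

$$
\langle W,\Delta\circ\Delta\rangle=\sum_{t,i}\langle X_t^i,\Delta\rangle^2\le2\langle C,\Delta\rangle+n\lambda\|\Delta\|_*\le\sqrt{2r}\,\big(n\lambda+2\|C\|_{\rm op}\big)\|\Delta\|_F. \tag{A.2}
$$

Next, let $A$ be any matrix with $\operatorname{rank}(A)\le2r$ and $\|A\|_\infty\le2$. Writing $A=\sum_{k=1}^{2r}u_kv_k^\top$ shows that $A\circ A=\sum_{k,m}(u_k\circ u_m)(v_k\circ v_m)^\top$ has rank at most $4r^2$. Also, $\|A\circ A\|_F\le2\|A\|_F$. By (2.1),

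$$
|\langle D,A\circ A\rangle|\le4r\|D\|_{\rm op}\|A\|_F. \tag{A.3}
$$

Finally, (2.2) shows that every entry of $\mathbb EW$ is at least $n/(p_{\min}K)$. Therefore

$$
\frac n{p_{\min}K}\|\Delta\|_F^2\le\langle\mathbb EW,\Delta\circ\Delta\rangle=\langle W,\Delta\circ\Delta\rangle-\langle D,\Delta\circ\Delta\rangle .
$$

Bound the two terms on the right by (A.2) and (A.3), and divide by $\|\Delta\|_F$. The case $\Delta=0$ is trivial. ∎

### A.4. Proof of Lemma 2

Let $(B_t')$ be an independent copy of $(B_t)$. Let $\xi_1,\dots,\xi_n$ be independent uniform signs, independent of both sequences, and put $R=\sum_t\xi_tB_t$. Jensen's inequality, the symmetry of the independent differences $B_t-B_t'$, and the triangle inequality in $L^{2q}$ give

$$
\mathbb E\|Z\|_{\rm op}^{2q}\le\mathbb E\Big\|\sum_t\xi_t(B_t-B_t')\Big\|_{\rm op}^{2q}\le4^q\,\mathbb E\|R\|_{\rm op}^{2q}\le4^q\,\mathbb E\operatorname{tr}\big[(RR^\top)^q\big].
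$$

Expanding the power,

$$
\mathbb E\operatorname{tr}\big[(RR^\top)^q\big]=\sum_{t_1,\dots,t_{2q}\in[n]}\mathbb E[\xi_{t_1}\cdots\xi_{t_{2q}}]\cdot\mathbb E\operatorname{tr}\big[B_{t_1}B_{t_2}^\top\cdots B_{t_{2q-1}}B_{t_{2q}}^\top\big]. \tag{A.4}
$$

The first factor is 1 if the $2q$ positions can be split into pairs with equal indices, and 0 otherwise. There are $1\cdot3\cdots(2q-1)\le q^q$ pairings, by the arithmetic–geometric mean inequality. So at most $(qn)^q$ sequences contribute.

To bound the second factor, fix a sequence and condition on $X_1,\dots,X_n$. The $i$th diagonal entry of the matrix product is a sum over closed walks from worker $i$ whose $k$th edge lies in the matching $X_{t_k}$. A matching has at most one edge at each worker and each job. Hence there is at most one such walk, and the matchings determine it.

The entry is therefore zero or a product of $2q$ specified weights, possibly with repetitions. By independence across $t$, each weight has conditional moment of order $2q$ at most $b^{2q}$. Hölder's inequality then bounds the conditional mean of the product by $b^{2q}$. Summing over $i$ shows that the second factor is at most $Nb^{2q}$.

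Thus (A.4) is at most $(qn)^qNb^{2q}$, and multiplying by $4^q$ proves the lemma. ∎

## Appendix B. Proof of Proposition 1

Put $L=\log(N+K)$ and $\zeta=6400\,p_{\min}Kr^2L+256N\alpha$. Let $Q(A)=\langle\mathbb EW,A\circ A\rangle$, so that $Q(A)\ge n\|A\|_F^2/(p_{\min}K)$. Define

$$
z=\max\big\{-\langle D,A\circ A\rangle\ :\ \operatorname{rank}(A)\le2r,\ \|A\|_\infty\le2,\ Q(A)\le\zeta\big\}.
$$

We first bound the mean of $z$. Lemma 2 with unit weights and $q=\lceil L\rceil\le2L$ gives $\mathbb E\|D\|_{\rm op}\le2N^{1/(2q)}\sqrt{qn}\le5\sqrt{Ln}$. By (A.3),

$$
\mathbb Ez\le20\,r\sqrt{p_{\min}KL\zeta}\le\zeta/4 .
$$

Next, we bound its upper tail. Let $A$ attain the maximum, and let $z_t$ be the value of $z$ after $X_t$ is replaced by an independent copy $X_t'$. Then

$$
z-z_t\le\langle X_t'-X_t,A\circ A\rangle\le\langle X_t',A\circ A\rangle\in[0,4N].
$$

Consequently,

$$
\sum_t\mathbb E\big[(z-z_t)_+^2\mid X_1,\dots,X_n\big]\le4N\,Q(A)\le4N\zeta .
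$$

Lemma 3 in Appendix C gives $\mathbb P[z>\zeta/2]\le e^{-\zeta/(256N)}\le e^{-\alpha}$. The bound on $\|C\|_{\rm op}$ in (A.1) fails with probability at most $e^{-\alpha}$. Suppose from now on that this bound holds and that $z\le\zeta/2$.

If $Q(\Delta)\le\zeta$, then $\|\Delta\|_F\le\sqrt{p_{\min}K\zeta/n}$. This is at most the sum of the last two terms in the proposition.

If $Q(\Delta)>\zeta$, then $\sqrt{\zeta/Q(\Delta)}\,\Delta$ is feasible in the definition of $z$. Hence $-\langle D,\Delta\circ\Delta\rangle\le Q(\Delta)/2$, and

$$
\langle W,\Delta\circ\Delta\rangle\ge\frac{Q(\Delta)}2\ge\frac{n\|\Delta\|_F^2}{2p_{\min}K}.
$$

Combining this with (A.2) bounds $\|\Delta\|_F$ by the first term in the proposition. ∎

## Appendix C. Technical Lemma

The following published inequality is used only in Appendix B.

**Lemma 3** (Boucheron et al. 2003, Corollary 3). *Let $z$ be a bounded measurable function of independent random variables $X_1,\dots,X_n$, and let $z_t$ be its value when $X_t$ is replaced by an independent copy. Suppose that, for a constant $v>0$,*

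$$
\sum_t\mathbb E\big[(z-z_t)_+^2\mid X_1,\dots,X_n\big]\le v\quad\text{almost surely}.
$$

*Then $\mathbb P[z>\mathbb Ez+u]\le e^{-u^2/(4v)}$ for every $u>0$.*
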